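\documentclass{article}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{latexsym,amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\tf}{\tilde f}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Following a gradient flow from samples: optimal stochastic schemes for smooth finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ayadi and Turinici asked how to integrate a gradient flow to high order when the loss is an average of $N$ sample losses and each gradient evaluation sees one sample. We determine the optimal cost. Suppose that the sample losses are $\rho$-semiconvex with $L$-Lipschitz gradients, and that the initial sample gradients have mean of norm at most $V$ and variance at most $\sigma^2$. For $K=LT\ge1$, bounded $\rho T$, small $\eps$ and unrestricted dimension, the minimax expected number of evaluations needed to find the state at time $T$ with root mean square error $\eps TV$ is, up to constants,
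\[
\min\Big\{\frac{K+\sigma^2/V^2}{\eps^2},\ \ N+K^{1/3}\Big(\frac N\eps\Big)^{2/3}+\sqrt{\frac{NK}{\eps}}\Big\}.
\]
The first expression is attained by SGD. The second is attained by two explicit schemes that evaluate each drawn sample at two points. In one of them, the squared differences of these two gradients also bound the mean square global error in expectation. For losses with bounded derivatives of orders $2$ to $r+1$ on a fixed time interval, convex or not, the optimal error after $n\gtrsim N$ evaluations is of order $(N/n)^r$ for deterministic schemes and $(N/n)^r/\sqrt n$ for randomized ones.
\end{abstract}

\section{Introduction and related literature}

The training of a model with loss $f=\frac1N\sum_{i=1}^Nf_i$ is commonly idealized by the flow
\begin{equation}
X'(t)=-\nabla f(X(t)).\label{eq:flow}
\end{equation}
The trajectory matters in its own right: it defines the early stopped estimator, and it selects one minimizer when there are many. A practical algorithm, however, pays for each sample gradient $\nabla f_i$ separately.

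Ayadi and Turinici \cite{AT} view Stochastic Gradient Descent (SGD) as an Euler scheme for \eqref{eq:flow} and ask how to build a scheme of higher order from sample gradients. They propose a stochastic Heun scheme (SH), which evaluates the same sample at two points. Their algorithm SGD-G2 sets the learning rate from the difference of these two gradients. Their order statement, in the framework of \cite{LTE}, concerns the law of a diffusion that depends on the step size. As an approximation of the flow itself, SH with independent samples has root mean square order at most $1/2$, since it coincides with SGD on affine losses.

This leaves open how accurately \emph{any} scheme can follow \eqref{eq:flow} with a given number of sample gradients. Theorem~\ref{thm:main} answers this for Lipschitz gradients, when the negative curvature is $O(1/T)$ and the dimension is unrestricted. The answer is sharp simultaneously in the number of samples, the stiffness $K=LT$, the initial variance and the accuracy, with no logarithmic gap. Three orders occur, namely $1/2$, $3/2$ and $2$. Theorem~\ref{thm:smooth} is a simpler complement that covers every degree of smoothness at fixed stiffness.

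For one non-stiff equation with a $C^r$ vector field, the optimal order is $r$ for deterministic schemes \cite{Kac} and $r+1/2$ for randomized ones \cite{HM,Daun}. Theorem~\ref{thm:smooth} adds the dependence on $N$ to these results. The closest work on finite sums that we know is that of Hu, Huang and Huang \cite{HHH}. They obtain upper and lower bounds scaling like $(N/\eps)^{2/3}$ for the underdamped Langevin diffusion, using random evaluation times and variance reduction.

For convex gradient flows, the implicit Euler scheme has order one uniformly in the stiffness \cite{Rulla,NSV}, but this does not count the cost of the implicit steps. Explicit schemes are studied in \cite{SZ,EVVZ}, and the convergence of momentum methods to the flow in \cite{KS}. Elkabetz and Cohen \cite{EC} bound the distance between gradient descent and the flow in terms of the negative curvature, and show that this curvature is moderate along trajectories of certain networks. Their step size condition costs at least of order $NK/\eps$ evaluations in our notation. The complexity of \emph{minimizing} a convex finite sum is well understood \cite{WS,AZ}. To our knowledge, that of following its flow had not been determined.

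We borrow several tools. The anchored gradient estimator comes from SVRG \cite{JZ}, and its coupling with momentum from \cite{AZ,ZSC}. Epochs of geometric length come from \cite{LJ}, and Poisson clocks are used as in \cite{Even}. The lower bound uses smoothed maxima with hidden directions \cite{NY,GN,WS}. Its additional feature is that each hidden direction can be seen only through the right samples and only during a short part of the trajectory.

Section~\ref{sec:notations} fixes the model and explains the principle. Section~\ref{sec:theory} contains the statements, the algorithms and the proofs. Section~\ref{sec:discussion} discusses the regimes and the limits of the results.

\section{Notations}\label{sec:notations}

We use the Euclidean norm on $\R^d$ and take $X(0)=0$. Let $L,V>0$, $0\le\rho\le L$ and $0\le\sigma\le\infty$. The class $\Fcal$ consists of all families $f_1,\dots,f_N:\R^d\to\R$, with $d$ arbitrary, such that each $\nabla f_i$ is $L$-Lipschitz, each
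\[
\tf_i=f_i+\frac\rho2\|\cdot\|^2
\]
is convex, and
\[
\|\nabla f(0)\|\le V,\qquad \frac1N\sum_{i=1}^N\|\nabla f_i(0)-\nabla f(0)\|^2\le\sigma^2 .
\]
Thus $\rho=0$ gives convex losses, while $\rho=L$ imposes no convexity at all. We fix a horizon $T$ and write $K=LT$.

An \emph{algorithm} knows these parameters and $d$. It makes adaptive, possibly random, queries $(i,x)$, receives $f_i(x)$ and $\nabla f_i(x)$, and returns a point $\hat X$. Its memory and its other computations are unrestricted. We denote by $\Ccal(\eps)$ the infimum of the worst case expected number of queries, over all algorithms satisfying
\[
\E\|\hat X-X(T)\|^2\le(\eps TV)^2\qquad\text{on all of }\Fcal .
\]

Put $\tf=\frac1N\sum_i\tf_i$ and
\begin{align*}
D(x,y)&=\tf(x)-\tf(y)-\langle\nabla\tf(y),x-y\rangle,\\
\delta(x,y)^2&=\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
\end{align*}
The function $\delta$ satisfies the triangle inequality. Each $\tf_i$ is convex with an $(L+\rho)$-Lipschitz gradient, and $L+\rho\le2L$. The standard inequalities \cite[Theorem 2.1.5]{Nes} therefore give
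\begin{equation}
\frac1{4LN}\sum_{i=1}^N\|\nabla\tf_i(x)-\nabla\tf_i(y)\|^2\le D(x,y)\le L\|x-y\|^2.\label{eq:bregman}
\end{equation}
With $g=\nabla f_i(x)-\nabla f_i(y)$ and $z=x-y$, they also give $\|g+\rho z\|^2\le(L+\rho)\langle g+\rho z,z\rangle$. This reads $\|g\|^2\le(L-\rho)\langle g,z\rangle+\rho L\|z\|^2$. Since $-\langle g,z\rangle\le L\|z\|^2$, averaging over $i$ yields
\begin{equation}
\delta(x,y)^2\le L\big(\langle\nabla f(x)-\nabla f(y),x-y\rangle+2\rho\|x-y\|^2\big).\label{eq:coco}
\end{equation}

\subsection{The construction of the schemes: the principle}

Consider convex losses. A sample gradient can change along the flow only if the flow slows down, and the flow has only $V^2$ of squared speed to lose. The sample gradients at a recent point, called the anchor, are therefore good predictions of the current ones. Evaluating one sample at the anchor and at the current point gives an unbiased correction of this prediction.

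If the budget allows steps shorter than $1/L$, we apply these corrections at the times of a Poisson clock. The drift of the scheme is then exactly $-\nabla f$, and the error is bounded by the accumulated size of the corrections. If the budget is smaller, we apply the corrections to a velocity instead. This stabilizes the scheme, at the cost of a lag behind the flow.

For the converse, the available loss of speed is divided among many short time intervals. In each interval, each sample pushes the flow along directions of its own, and one query can find only one of them.

\section{Theoretical results}\label{sec:theory}

\begin{theorem}[Cost of following the flow]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that, for all $N\ge1$, $K\ge1$, $0\le\rho\le L$, $0\le\sigma\le\infty$ and $0<\eps\le\eps_0$,
\[
c\,\Mcal\le\Ccal(\eps)\le Ce^{4\rho T}\Mcal,
\]
where
\[
\Mcal=\min\Big\{\frac{K+\sigma^2/V^2}{\eps^2},\ \ N+K^{1/3}\Big(\frac N\eps\Big)^{2/3}+\sqrt{\frac{NK}{\eps}}\Big\}.
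\]
The lower bound uses convex losses in sufficiently high dimension. It remains true if a query returns the germ of $f_i$ at $x$, and hence all derivatives that exist there.
\end{theorem}

Sections~\ref{sec:poisson} and~\ref{sec:momentum} analyze the schemes, section~\ref{sec:lower} constructs the hard instances, and section~\ref{sec:assembly} combines the bounds.

\subsection{A scheme of order $3/2$ and its error estimator}\label{sec:poisson}

Write $\omega(t)=e^{-4\rho t}$.

\begin{lemma}\label{lem:path}
There is a function $\nu\ge0$ with $\int_0^\infty\omega\nu^2\le LV^2/2$ such that, for $s\le t$,
\[
\omega(t)\,\delta(X(s),X(t))^2\le(t-s)\int_s^t\omega\nu^2 .
\]
Moreover, $\omega\|X'\|^2$ is nonincreasing.
\end{lemma}

\begin{proof}
The curve $t\mapsto N^{-1/2}(\nabla f_i(X(t)))_{i\le N}$ is locally Lipschitz. Let $\nu$ be its speed, so that $\delta(X(s),X(t))\le\int_s^t\nu$. The displayed inequality follows from Cauchy--Schwarz, since $\omega$ is nonincreasing.

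Apply \eqref{eq:coco} to $X(t)$ and $X(t+s)$, divide by $s^2$, and let $s\to0$. For almost every $t$ this gives
\[
\nu^2\le L\Big(-\frac12\frac{d}{dt}\|X'\|^2+2\rho\|X'\|^2\Big).
\]
Equivalently, $\omega\nu^2\le-\frac L2\frac d{dt}(\omega\|X'\|^2)$. This proves the last claim, and integration proves the first.
\end{proof}

We first define a family of schemes. Take a Poisson process of rate $1/h$ whose points carry independent uniform marks $\gamma\in\{1,\dots,N\}$. Let $c_i(t)$ be predictable processes, which serve as predictions of the sample gradients, and put $\bar c=\frac1N\sum_ic_i$. Starting from $Y(0)=0$, set
\begin{equation}
\begin{aligned}
&Y'=-\bar c(t)&&\text{between the points},\\
&Y(t)=Y(t^-)-h\big[\nabla f_\gamma(Y(t^-))-c_\gamma(t)\big]&&\text{at a point $t$ with mark $\gamma$}.
\end{aligned}\label{eq:pdmp}
\end{equation}
We assume that $\|c_i(t)\|\le C(1+\sup_{s<t}\|Y(s)\|)$ on bounded time intervals, with a deterministic $C$ that may depend on the instance. This holds for every choice made below. Let $Q(t)$ be the sum of the squared norms of the jumps up to time $t$, and put
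\begin{gather*}
\Ecal(t)=\E\|Y(t)-X(t)\|^2,\qquad \Dcal(t)=\E\,\delta(Y(t),X(t))^2,\\
\Rcal(t)=\frac1N\sum_{i=1}^N\E\|\nabla f_i(Y(t))-c_i(t)\|^2 .
\end{gather*}

\begin{lemma}\label{lem:identity}
We have $\E Q(t)=h\int_0^t\Rcal$. The function $\Ecal$ is locally absolutely continuous and, almost everywhere,
\begin{equation}
\Ecal'=-2\,\E\langle\nabla f(Y)-\nabla f(X),Y-X\rangle+h\Rcal .\label{eq:identity}
\end{equation}
Consequently, $\Ecal(t)\le e^{2\rho t}\,\E Q(t)$ and
\begin{equation}
\omega(t)\Ecal(t)+\frac2L\int_0^t\omega\Dcal\le h\int_0^t\omega\Rcal .\label{eq:dissipation}
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's lemma, $\sup_{s\le t}\|Y(s)\|\le C_t^{1+n(t)}$, where $n(t)$ counts the clock points. All moments are therefore finite, and we may replace sums over jumps by their compensators. This gives the formula for $\E Q$.

Put $e=Y-X$ and $r_i=\nabla f_i(Y)-c_i$. The compensated rate of change of $\|e\|^2$ is
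\[
2\langle e,\nabla f(X)-\bar c\rangle+\frac1{hN}\sum_i\big(\|e-hr_i\|^2-\|e\|^2\big).
\]
The mean of the $r_i$ is $\nabla f(Y)-\bar c$, so $\bar c$ cancels and \eqref{eq:identity} follows. Semiconvexity gives $\Ecal'\le2\rho\Ecal+h\Rcal$, while \eqref{eq:coco} gives $\Ecal'\le4\rho\Ecal-2\Dcal/L+h\Rcal$. Integrating these two inequalities proves the remaining claims.
\end{proof}

The choice $c_i=0$ is SGD with learning rate $h$, stopped after a Poisson number of steps with mean $T/h$.

\begin{proposition}[SGD]\label{prop:sgd}
If $c_i=0$, $K\ge1$ and $6Lh\le1$, then
\[
\Ecal(T)\le4e^{4\rho T}hT(\sigma^2+KV^2).
\]
\end{proposition}

\begin{proof}
The triangle inequality gives $\Rcal\le3[\Dcal+\delta(X,0)^2+\sigma^2+V^2]$. Lemma~\ref{lem:path} gives $\omega(t)\delta(X(t),0)^2\le tLV^2/2$. Insert both bounds in \eqref{eq:dissipation}. The term containing $\Dcal$ is absorbed by the left side, leaving
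\[
\omega(T)\Ecal(T)\le3hT(KV^2/4+\sigma^2+V^2).\qedhere
\]
\end{proof}

Predicting each sample gradient by its value at an anchor gives Algorithm~\ref{alg:pg2}.

\begin{algorithm}[htb!]
\caption{PG2 (Poisson clock, two gradients per sample)}\label{alg:pg2}
\begin{algorithmic}
\STATE {\bfseries Input:} step $h$. Put $\tau=Nh$, $I_k=[k\tau,(k+1)\tau)$, $Y=A_0=0$, $Q=0$.
\FOR{$k=0,1,\dots$}
\STATE Compute $\nabla f(A_k)$ and draw an independent uniform time $\theta_{k+1}\in I_k$.
\STATE During $I_k$, move $Y$ with velocity $-\nabla f(A_k)$.
\FOR{each point in $I_k$ of the clock of rate $1/h$, with mark $\gamma$}
\STATE $g\leftarrow\nabla f_\gamma(Y)-\nabla f_\gamma(A_k)$; \quad $Y\leftarrow Y-hg$; \quad $Q\leftarrow Q+h^2\|g\|^2$
\ENDFOR
\STATE Record $A_{k+1}=Y(\theta_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[PG2]\label{prop:pg2}
An epoch of PG2 costs $3N$ evaluations in expectation. For every $h$ and $t$, we have $\Ecal(t)\le e^{2\rho t}\,\E Q(t)$. If $6Lh\le1$, then for every $t$,
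\[
\Ecal(t)\le6e^{4\rho t}LV^2N^2h^3,\qquad \E Q(t)\le12e^{4\rho t}LV^2N^2h^3 .
\]
\end{proposition}

\begin{proof}
An epoch uses one full gradient and, on average, $N$ pairs of sample gradients. The algorithm is \eqref{eq:pdmp} with $c_i=\nabla f_i(A_k)$ on $I_k$, so Lemma~\ref{lem:identity} applies.

The path of $Y$ on $I_{k-1}$ is independent of $\theta_k$. Apply the triangle inequality along $Y(t),X(t),X(\theta_k),Y(\theta_k)$. For $t\in I_k$ it gives
\[
\Rcal(t)\le3\Dcal(t)+3\,\E\,\delta(X(t),X(\theta_k))^2+\frac3\tau\int_{I_{k-1}}\Dcal .
\]
For $k=0$ we take $\theta_0=0$ and omit the last term. Since $t-\theta_k\le2\tau$, Lemma~\ref{lem:path} gives
\[
\omega(t)\,\delta(X(t),X(\theta_k))^2\le2\tau\int_{(t-2\tau)_+}^t\omega\nu^2 .
\]
The integral of the right side over $t\ge0$ is at most $2\tau^2LV^2$. Because $\omega$ is nonincreasing, we obtain
\begin{equation}
\int_0^t\omega\Rcal\le6\int_0^t\omega\Dcal+6\tau^2LV^2 .\label{eq:residual}
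\end{equation}
Together with \eqref{eq:dissipation} and $6h\le1/L$, this yields
\[
\omega(t)\Ecal(t)+\frac1L\int_0^t\omega\Dcal\le6h\tau^2LV^2 .
\]
This proves the bound on $\Ecal$. Substituting back in \eqref{eq:residual} gives $h\int_0^t\omega\Rcal\le12h\tau^2LV^2$, which proves the bound on $\E Q$.
\end{proof}

\subsection{A scheme without a stability restriction}\label{sec:momentum}

The condition $6Lh\le1$ forces a cost of order at least $K$. Algorithm~\ref{alg:mg2} removes this restriction. Each epoch makes one pass, on average, at the implicit Euler equation, starting from the previous velocity.

\begin{algorithm}[htb!]
\caption{MG2 (momentum, two gradients per sample)}\label{alg:mg2}
\begin{algorithmic}
\STATE {\bfseries Input:} epoch duration $\tau$ and the constants $L,\rho$.
\STATE Put $\mu=\max\{1,6L\tau/N\}$, $\lambda=\mu N$, $\kappa=1+\rho\tau$, $A_0=0$, $P_0=\nabla f(0)/\kappa$.
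\FOR{$k=0,1,\dots$}
\STATE Compute $\nabla f(A_k)$ and put $p_0=\kappa P_k$.
\STATE Draw an independent $J\ge1$ with $\Prob(J=j)=\frac1N(1-\frac1N)^{j-1}$.
\FOR{$j=1,\dots,J$}
\STATE Draw an independent uniform sample $\gamma$ and put $y_j=A_k-\tau p_{j-1}$.
\STATE $g_j=\nabla f(A_k)+\nabla f_\gamma(y_j)-\nabla f_\gamma(A_k)+\rho(y_j-A_k)$
\STATE $p_j=(\lambda p_{j-1}+g_j)/(\lambda+1)$
\ENDFOR
\STATE $P_{k+1}=p_J$; \quad $A_{k+1}=A_k-\tau P_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[MG2]\label{prop:mg2}
An epoch of MG2 costs $3N$ evaluations in expectation. For every $\tau>0$ and $k\ge0$,
\[
\big(\E\|A_k-X(k\tau)\|^2\big)^{1/2}\le e^{2\rho k\tau}\,V\Big(3\tau+\frac{6L\tau^2}N\Big).
\]
\end{proposition}

We compare $A_k$ with the deterministic sequence
\begin{equation}
x_0=0,\qquad x_k+\tau\nabla\tf(x_k)=\kappa x_{k-1},\label{eq:implicit}
\end{equation}
which is well defined because $\tf$ is convex. The next lemma is a version of the implicit Euler estimate of \cite{Rulla,NSV}. We include a proof in the form needed here.

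\begin{lemma}\label{lem:implicit}
For all $k\ge0$, we have $\|x_k-X(k\tau)\|\le e^{2\rho k\tau}\tau V$.
\end{lemma}

\begin{proof}
Put $v_0=\nabla f(0)/\kappa$ and $v_k=(x_{k-1}-x_k)/\tau$. Then $\nabla\tf(x_k)=\kappa v_k+\rho x_k$ for $k\ge0$, and this equals $v_k+\rho x_{k-1}$ for $k\ge1$. Hence
\begin{align*}
0\le M_k&:=\langle\nabla\tf(x_k)-\nabla\tf(x_{k-1}),x_k-x_{k-1}\rangle\\
&=\tau\langle\kappa v_{k-1}-v_k,v_k\rangle\le\frac\tau2\big(\kappa^2\|v_{k-1}\|^2-\|v_k\|^2\big).
\end{align*}
It follows that $\|v_k\|\le\kappa^{k-1}V$ and $\sum_{k\ge1}\kappa^{-2(k-1)}M_k\le\tau V^2/2$.

For $t\in[(k-1)\tau,k\tau]$, put $s=k-t/\tau$, $x=sx_{k-1}+(1-s)x_k$ and $e=x-X$. Then
\[
e'=\nabla\tf(X)-\nabla\tf(x_k)+\rho(x_{k-1}-X).
\]
The three point identity and convexity give
\[
\langle\nabla\tf(X)-\nabla\tf(x_k),e\rangle=D(x,x_k)-D(x,X)-D(X,x_k)\le sM_k .
\]
Since $\|x_{k-1}-x\|\le\tau\|v_k\|$, we obtain
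\[
\frac d{dt}\|e\|^2\le3\rho\|e\|^2+2sM_k+\rho\tau^2\|v_k\|^2 .
\]
On this interval $e^{-3\rho t}\le\kappa^{-2(k-1)}$. Integration therefore yields
\[
\|e(k\tau)\|^2\le e^{3\rho k\tau}\big(\tfrac12+\rho k\tau\big)\tau^2V^2\le e^{4\rho k\tau}\tau^2V^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mg2}]
The cost follows from $\E J=N$.

\emph{Step 1: one inner iteration.} Condition on the beginning of epoch $k$. Write $A=A_k$, $\phi_i=f_i+\frac\rho2\|\cdot-A\|^2$ and $\phi=\frac1N\sum_i\phi_i$. Up to a constant, $\phi=\tf-\rho\langle A,\cdot\rangle$, so its Bregman divergence is $D$.

Continue the inner recursion for all $j\ge1$, independently of $J$. The function $p\mapsto\phi_i(A-\tau p)/\tau$ is convex, and its gradient has Lipschitz constant at most $2L\tau\le\lambda$. Each of the $N$ possible maps $p_{j-1}\mapsto p_j$ is thus a contraction with factor $\lambda/(\lambda+1)$. In particular, all iterates in a given epoch are bounded by a deterministic constant, and the series below converge absolutely.

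Put $\Delta_j=p_j-p_{j-1}$, $\xi_j=g_j-\nabla\phi(y_j)$ and $D_j=D(A,y_j)$. Given $p_{j-1}$, the noise $\xi_j$ has mean zero, and by \eqref{eq:bregman} its second moment is at most $4LD_j$. The upper bound in \eqref{eq:bregman} gives
\begin{align*}
\phi(y_{j+1})&\le\phi(y_j)+\langle\nabla\phi(y_j),y_{j+1}-y_j\rangle+L\tau^2\|\Delta_j\|^2\\
&=\phi(A)-D_j-\tau\langle g_j-\xi_j,p_j\rangle+L\tau^2\|\Delta_j\|^2 .
\end{align*}
Since $g_j=p_j+\lambda\Delta_j$, we have
\[
\langle g_j,p_j\rangle=\|p_j\|^2+\frac\lambda2\big(\|p_j\|^2-\|p_{j-1}\|^2+\|\Delta_j\|^2\big).
\]
By Young's inequality,
\[
\tau\,\E\langle\xi_j,p_j\rangle=\tau\,\E\langle\xi_j,\Delta_j\rangle\le\tfrac12\E D_j+2L\tau^2\,\E\|\Delta_j\|^2 .
\]
As $\lambda\ge6L\tau$, the total coefficient of $\E\|\Delta_j\|^2$ is nonpositive. Therefore
\begin{equation}
\E\big[\phi(y_{j+1})-\phi(A)+\tau\|p_j\|^2\big]\le-\frac12\E D_j+\frac{\lambda\tau}2\E\big[\|p_{j-1}\|^2-\|p_j\|^2\big].\label{eq:energy}
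\end{equation}

Now fix a deterministic point $z$ and put $b_j=\phi(A)+\langle p_j,z-A\rangle-\phi(z)$. Using $g_j=p_j+\lambda\Delta_j$ and then convexity at $y_j$, we get
\begin{equation}
\E\big[b_j+\lambda(b_j-b_{j-1})\big]=\E\big[\phi(A)+\langle\nabla\phi(y_j),z-A\rangle-\phi(z)\big]\le\E D_j .\label{eq:minorant}
\end{equation}

\emph{Step 2: one epoch.} We have $\Prob(J=j)=\Prob(J\ge j)/N$. Thus every bounded sequence $(a_j)$ independent of $J$ satisfies $\E[a_J-a_{J-1}]=\E[a_J-a_0]/N$. Averaging \eqref{eq:energy} and \eqref{eq:minorant} over the law of $J$ gives
\begin{align*}
\E\big[\phi(A_{k+1})-\phi(A)+\tau\|P_{k+1}\|^2\big]&\le-\frac12\E D_J+\frac{\mu\tau}2\big(\kappa^2\|P_k\|^2-\E\|P_{k+1}\|^2\big),\\
(1+\mu)\,\E b_J&\le\mu b_0+\E D_J .
\end{align*}
Define
\[
G_k=\kappa P_k+\rho A_k,\qquad B_k(z)=\tf(A_k)+\langle G_k,z-A_k\rangle-\tf(z).
\]
The function $B_k$ measures how far $G_k$ is from being a subgradient of $\tf$ at $A_k$. Since $G_{k+1}=P_{k+1}+\rho A_k$, we have
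\[
B_k(z)=b_0,\qquad B_{k+1}(z)=b_J+\phi(A_{k+1})-\phi(A)+\tau\|P_{k+1}\|^2 .
\]
Combine the two averaged inequalities. The coefficient of $\E D_J$ is $\frac1{1+\mu}-\frac12\le0$. From now on, expectations are unconditional. With $\pi_k=\E\|P_k\|^2$, we obtain
\begin{equation}
\E B_{k+1}(z)\le\frac\mu{1+\mu}\E B_k(z)+\frac{\mu\tau}2(\kappa^2\pi_k-\pi_{k+1}).\label{eq:defect}
\end{equation}

\emph{Step 3: summation.} Let $\beta_0=0$, and let $\beta_k$ solve the recursion \eqref{eq:defect} with equality. Since $G_0=\nabla\tf(0)$, we have $B_0\le0$. Hence $\E B_k(z)\le\beta_k$ for every deterministic $z$.

The $\beta_k$ need not be positive. However, the sums $S_k=\sum_{l\le k}\kappa^{-2l}\beta_l$ satisfy
\[
S_{k+1}=\frac{\mu}{(1+\mu)\kappa^2}S_k+\frac{\mu\tau}2\big(\pi_0-\kappa^{-2(k+1)}\pi_{k+1}\big).
\]
As $\pi_0\le V^2$, induction gives $S_k\le\frac12\mu(1+\mu)\tau V^2$.

Finally, $A_k+\tau G_k=\kappa A_{k-1}$. Subtract \eqref{eq:implicit}, put $e_k=A_k-x_k$, and take squared norms:
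\[
\kappa^2\|e_{k-1}\|^2\ge\|e_k\|^2+2\tau\langle G_k-\nabla\tf(x_k),e_k\rangle .
\]
The scalar product equals $D(A_k,x_k)-B_k(x_k)\ge-B_k(x_k)$. Since $x_k$ is deterministic, summation gives
\[
\kappa^{-2k}\,\E\|e_k\|^2\le2\tau S_k\le(1+\mu)^2\tau^2V^2 .
\]
Lemma~\ref{lem:implicit} and $2+\mu\le3+6L\tau/N$ complete the proof.
\end{proof}

\begin{remark}
The two schemes have the following features.
\begin{enumerate}
\item Both store a bounded number of vectors. For convex losses their error bounds do not grow with time.
\item PG2 takes none of $L,\rho,V,\sigma$ as input. Its estimator $Q$ is built from the difference of two gradients of one sample, as is the step rule of SGD-G2. The bound $\Ecal\le e^{2\rho t}\E Q$ concerns the global error and requires no stability condition.
\item For $N=1$ we have $J=1$, so MG2 is a deterministic momentum method of Nesterov type.
\end{enumerate}
\end{remark}

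\subsection{Lower bounds}\label{sec:lower}

The change $f_i\mapsto TV^2f_i(\cdot/(TV))$ reduces the problem to $T=V=1$ and $L=K$. We use this normalization throughout the subsection.

For $1\le N'\le N$, divide the samples into $N'$ groups whose sizes differ by at most one. Group $g$ contains a fraction $\pi_g\in[1/(2N'),2/N']$ of the samples. All samples in a group will have the same loss.

\begin{proposition}[Cost of the initial variance]\label{prop:variance}
For $\eps<1/4$,
\[
\Ccal(\eps)\ge\tfrac12\min\big\{N,\lfloor\sigma^2/(9\eps^2)\rfloor\big\}.
\]
\end{proposition}

\begin{proof}
Let $N'$ be this minimum, which we may assume to be positive, and put $\varsigma=\min\{\sigma,\sqrt{N'/2}\}$. On $\R^{N'}$, give group $g$ the loss $-\varsigma s_gx_g$, where the $s_g$ are independent uniform signs. These instances belong to $\Fcal$, and $X_g(1)=\varsigma\pi_gs_g$.

If the expected number of queries is at most $N'/2$, then on average at least $N'/2$ groups are never queried. Given the answers, their signs remain uniform. The mean square error is thus at least $\varsigma^2/(8N')>\eps^2$.
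\end{proof}

\begin{proposition}[Cost of the trajectory]\label{prop:lower}
There is an absolute constant $c_1\in(0,1)$ with the following property, even for $\rho=\sigma=0$. Let $K\ge1$, and let $m\ge1$ and $1\le N'\le N$ be integers. Then
\[
\eps^2\le c_1\min\Big\{\frac1{m^2},\frac K{N'm^3}\Big\}\quad\Longrightarrow\quad\Ccal(\eps)\ge c_1\max\big\{N'm,\sqrt{N'Km}\big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the instance.} Fix a smooth function $\chi$ with compact support in $(0,1)$ and a constant $c_0\in(0,1]$ such that
\[
0\le\chi\le c_0,\qquad\chi=c_0\text{ on }[\tfrac14,\tfrac34],\qquad|\chi''|\le\tfrac14,\qquad(\chi')^2\le c_0/48 .
\]
A small multiple of a smooth plateau function has these properties.

One coordinate $u$ will act as a clock. Put $\eta=1/(2m)$ and, for $k=1,\dots,m$,
\[
q(u)=-u+\frac{u^2}8,\qquad U_k=[(k-1)\eta,k\eta),\qquad\chi_k(u)=\eta^2\chi(u/\eta-k+1).
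\]
Set
\[
a=c_0\eta^2,\quad\Theta=\frac{K\eta}{288N'},\quad\ell=\max\Big\{1,\Big\lfloor\frac{\sqrt\Theta}2\Big\rfloor\Big\},\quad\alpha=\frac a{12\ell},\quad\Gamma=\frac{\sqrt{K\alpha}}2 .
\]
Note that $\ell^2\le K$ and $\Gamma\le K/4$.

For $w=(w_0,\dots,w_\ell)$, define the smoothed maximum
\[
\Psi(w)=\max\Big\{\langle p,w\rangle-\frac\alpha2\|p\|^2:\ p\ge0,\ \sum_jp_j=1\Big\}.
\]
Its gradient is the maximizer $p$, which is a $(1/\alpha)$-Lipschitz function of $w$. We have $p_j=(w_j-\zeta)_+/\alpha$ for some number $\zeta$, and every $p_j\le1$. Hence
\begin{equation}
w_j\le\max_lw_l-\alpha\quad\Longrightarrow\quad p_j=0 .\label{eq:inactive}
\end{equation}
Entries satisfying this condition can be deleted without changing $\Psi$.

Let $W(y)=\frac12(\|y\|-1)_+^2$ for $\|y\|\le2$ and $W(y)=\|y\|-\frac32$ otherwise. This function is convex, and both $W$ and $\nabla W$ are $1$-Lipschitz. Its role is to make very large queries uninformative.

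We call a pair $(g,k)$ a \emph{cell}. Each cell has its own variable $y=y^{gk}\in\R^{\ell\times H}$, where $H$ will be large. It also has hidden indices $\iota_1,\dots,\iota_\ell\in\{1,\dots,H\}$. All $M=N'm\ell$ hidden indices are independent and uniform. Within a cell, put
\[
z_j=\Gamma y_{j,\iota_j},\qquad w_0=\Gamma W(y),\qquad w_j=\chi_k(u)-3\alpha j-z_j\quad(1\le j\le\ell).
\]
A sample $i$ in group $g$ has the loss
\[
f_i=q(u)+\sum_{k=1}^m\Psi(w^{gk}).
\]

\emph{Step 2: the instance belongs to $\Fcal$.} The function $f_i$ is a maximum of functions of the form
\[
q(u)+\sum_k\big[(1-p_0^k)\chi_k(u)+p_0^k\,\Gamma W(y^{gk})\big]+\text{an affine function},
\]
with $p_0^k\in[0,1]$. These are convex, because $q''=1/4$, $|\chi_k''|\le1/4$, and the $\chi_k$ have disjoint supports. Hence $f_i$ is convex.

Along a line with direction $(\dot u,\dot y)$, each cell satisfies
\[
\|\dot w\|^2\le2\ell(\chi_k')^2\dot u^2+3\Gamma^2\|\dot y^{gk}\|^2 .
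\]
The first derivative of $\Psi(w)$ along the line is locally Lipschitz. Almost everywhere, its second derivative is at most $\|\dot w\|^2/\alpha+\langle p,\ddot w\rangle$, and $\langle p,\ddot w\rangle\le|\chi_k''|\dot u^2+\Gamma\|\dot y^{gk}\|^2$. Using the disjoint supports again, the second derivative of $f_i$ is at most
\[
\frac{1+\ell^2}2\,\dot u^2+\Big(\frac{3K}4+\Gamma\Big)\|\dot y\|^2\le K\big(\dot u^2+\|\dot y\|^2\big).
\]
Together with convexity, this shows that $\nabla f_i$ is $K$-Lipschitz.

At the origin only the entries $w_0$ are active, by \eqref{eq:inactive}. All the $\nabla f_i(0)$ therefore equal minus the unit vector of the $u$ axis. The initial gradient has norm one and variance zero.

\emph{Step 3: the flow moves every hidden coordinate.} As long as $\|y\|<1$ in a cell, we have $w_0=0$ and only its hidden coordinates move. They satisfy
\[
z_j'=\pi_g\Gamma^2p_j\ge0 .
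\]
By \eqref{eq:inactive}, $p_j=0$ when $z_j\ge a$, so $0\le z_j\le a$. For $t\le1$ it follows that $\|y\|^2\le a\sum_jz_j/\Gamma^2\le a<1$. This description is thus valid on all of $[0,1]$.

Since $|\chi_k'|\le1/4$, the clock satisfies $5/8\le u'\le5/4$ while $u\in[0,1/2]$. It crosses $[0,1/2]$ before time $1$, and it spends a time at least $\eta/3$ on each plateau $\{\chi_k=a\}$.

Suppose that $z_j(1)\le a/4$ for some $j$ in cell $(g,k)$. Throughout the plateau we then have $w_j\ge a/2\ge\alpha$, so $p_0=0$. Consequently,
\[
\sum_{l=1}^\ell z_l(1)\ge\frac{\pi_g\Gamma^2\eta}3\ge\frac{a\Theta}\ell .
\]
If $\Theta\ge4$, the right side is at least $4a\ell$, which is impossible. If $\Theta<4$, then $\ell=1$ and $z_1(1)\ge a\Theta$. In all cases, every hidden coordinate of $X(1)$ is at least
\[
b=\frac a{4\Gamma}\min\{1,\Theta/4\}.
\]
Using $\ell\ge\max\{1,\sqrt\Theta/4\}$, we find
\begin{equation}
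\begin{gathered}
M\ge N'm\max\{1,\sqrt\Theta/4\},\\
Mb^2=\frac{a\ell^2}{192\,\Theta}\min\{1,\Theta/4\}^2\ge\frac{a\min\{1,\Theta\}}{3072}.
\end{gathered}\label{eq:sizes}
\end{equation}
We also have $Mb^2\le\|X(1)\|^2\le1$, by Lemma~\ref{lem:path}.

\emph{Step 4: a query discloses at most one index.} Consider an algorithm that makes at most $M/2$ queries. We run it against the following modified oracle. When a sample of group $g$ is queried at a point with $u\in U_k$, the oracle discloses the first undisclosed index of cell $(g,k)$, if one remains. It answers every query using the function obtained from $f_i$ by deleting all entries $w_j$ whose indices are still undisclosed. In this run, the undisclosed indices remain independent and uniform given the past.

Fix $R>3+2(a+\alpha)/\Gamma$ and put $\vartheta=\min\{1/2,\alpha/(2\Gamma R)\}$. Call a query \emph{lucky} if, in some cell, an index undisclosed before the query satisfies $|y_{j,\iota_j}|>\vartheta\|y\|$. At most $\vartheta^{-2}$ coordinates of a cell can be this large. The probability of any lucky query is therefore at most $M^2/(H\vartheta^2)$.

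At a query that is not lucky, consider a deleted entry $w_j$ of a cell $(g,k)$ of the queried group. There are three cases.
\begin{itemize}
\item If $\|y\|\ge R$, then $w_0-w_j\ge\Gamma(\|y\|/2-3/2)-a>\alpha$.
\item If $\|y\|<R$ and $u\notin U_k$, then $|z_j|\le\alpha/2$, so $w_j\le-5\alpha/2<w_0-\alpha$.
\item If $\|y\|<R$ and $u\in U_k$, then this query has just disclosed an index $\iota_l$ with $l<j$. Both $|z_l|$ and $|z_j|$ are at most $\alpha/2$, so $w_j\le w_l-2\alpha$.
\end{itemize}
In each case $w_j$ lies more than $\alpha$ below a retained entry. This remains true near the query. By \eqref{eq:inactive}, the modified function and $f_i$ have the same germ there. Unless a lucky query occurs, the modified run is thus the true run.

\emph{Step 5: the error.} At the end of the modified run, at least $M/2$ indices are undisclosed. If $\|\hat X\|>3$, the error exceeds $2$. Otherwise at most $36/b^2$ coordinates of $\hat X$ exceed $b/2$. The probability that one of them is an undisclosed hidden coordinate is at most $36M/(Hb^2)$. For large $H$, we conclude that the true run satisfies
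\[
\|\hat X-X(1)\|^2\ge Mb^2/8
\]
with probability at least $3/4$.

Now take an algorithm whose expected cost is at most $M/8$, and truncate it after $\lfloor M/2\rfloor$ queries. By Markov's inequality, this changes its run with probability at most $1/4$. Its mean square error, averaged over the hidden indices, is therefore at least $Mb^2/16$. The same bound holds for some fixed choice of these indices. Since $a=c_0/(4m^2)$ and $\Theta=K/(576N'm)$, the proposition follows from \eqref{eq:sizes}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assembly}

In this subsection, $\lesssim$ and $\asymp$ involve only absolute constants. We use the identity
\begin{equation}
\sqrt{NK/\eps}=(K\eps/N)^{1/6}\,K^{1/3}(N/\eps)^{2/3}.\label{eq:ratio}
\end{equation}

\emph{Upper bound.} If $\sigma<\infty$, Proposition~\ref{prop:sgd} gives the required accuracy at the cost $T/h=4e^{4\rho T}(K+\sigma^2/V^2)/\eps^2$. This step satisfies $6Lh\le1$ for $\eps\le1/2$. It remains to attain the second expression in $\Mcal$.

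If $K\eps\le N$, run PG2 for $m$ epochs with $h=T/(Nm)$, where
\[
m=\Big\lceil\max\Big\{\frac{6K}N,\Big(\frac{6e^{4\rho T}K}{N\eps^2}\Big)^{1/3}\Big\}\Big\rceil .
\]
Proposition~\ref{prop:pg2} gives the accuracy. The cost $3Nm$ has the required size, because $K\le K^{1/3}(N/\eps)^{2/3}$ in this case.

If $K\eps>N$, run MG2 for $m$ epochs with $\tau=T/m$, where
\[
m=\Big\lceil e^{2\rho T}\max\Big\{\frac6\eps,\sqrt{\frac{12K}{N\eps}}\Big\}\Big\rceil .
\]
Proposition~\ref{prop:mg2} gives the accuracy, and $3Nm\lesssim e^{2\rho T}\sqrt{NK/\eps}$.

\emph{Lower bound.} Normalize $T=V=1$ and take $\eps_0=\min\{1/5,\sqrt{c_1}\}$. Suppose first that $N\le c_1K/\eps^2$. Apply Proposition~\ref{prop:lower} with $N'=N$ and
\[
m=\Big\lfloor\min\Big\{\frac{\sqrt{c_1}}\eps,\Big(\frac{c_1K}{N\eps^2}\Big)^{1/3}\Big\}\Big\rfloor\ge1 .
\]
In particular, $\Ccal(\eps)\gtrsim N$. If $K\eps\ge N$, then $m\asymp1/\eps$ and $\Ccal(\eps)\gtrsim\sqrt{NK/\eps}$. If $K\eps<N$, then $\Ccal(\eps)\gtrsim Nm\asymp K^{1/3}(N/\eps)^{2/3}$. By \eqref{eq:ratio}, in each case we have obtained the larger of these two terms. Hence $\Ccal(\eps)\gtrsim\Mcal$.

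Suppose next that $N>c_1K/\eps^2$. The second expression in $\Mcal$ is then of order $N$, so
\[
\Mcal\lesssim K/\eps^2+\min\{N,\sigma^2/\eps^2\}.
\]
Proposition~\ref{prop:lower}, with $m=1$ and $N'=\lfloor c_1K/\eps^2\rfloor$, gives $\Ccal(\eps)\gtrsim K/\eps^2$. This suffices when $\sigma\le1$. When $\sigma>1$, Proposition~\ref{prop:variance} supplies the other term. Both propositions remain valid when queries return germs. \qed

\subsection{Schemes of higher order}

Fix an integer $r\ge1$ and a number $\Lambda\ge1$, and take $T=V=1$. Let $\Fcal_r$ consist of the families of $C^{r+1}$ losses, in any dimension, with $\|\nabla f(0)\|\le1$ and with all derivatives of orders $2,\dots,r+1$ bounded by $\Lambda$ in operator norm. Neither convexity nor a bound on the variance is assumed.

\begin{theorem}[Optimal orders at fixed stiffness]\label{thm:smooth}
For $\eps\le\eps_0(r)$, and up to constants depending only on $r$ and $\Lambda$, the optimal cost of accuracy $\eps$ on $\Fcal_r$ is
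\[
N+\Big(\frac{N^r}\eps\Big)^{2/(2r+1)}
\]
for randomized algorithms, and $N\eps^{-1/r}$ for deterministic algorithms.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $r$ and $\Lambda$.

\emph{Upper bounds.} Explicit Runge--Kutta methods of every order exist. A method of order $r$ has global error $O(\tau^r)$ for a $C^r$ vector field with bounded derivatives \cite[Sections II.3 and II.9]{HNW}. The constant depends only on the method, the horizon, the initial speed and the operator norms of these derivatives. Apply such a method to \eqref{eq:flow} with full gradients and $m\ge r$ steps of length $\tau=1/m$. At cost $O(Nm)$, it gives points with $\|A_k-X(k\tau)\|\le C\tau^r$. This proves the deterministic upper bound.

On each mesh interval, let $c_i(t)$ be the polynomial of degree at most $r-1$ that interpolates $\nabla f_i(A_k)$ at $r$ consecutive nodes, one of which is an endpoint of the interval. The $r$-th derivative of $t\mapsto\nabla f_i(X(t))$ is bounded, so
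\[
\|c_i(t)-\nabla f_i(X(t))\|\le C\tau^r .
\]
Run \eqref{eq:pdmp} with these predictions and $h=\tau/N$. The motion between jumps is the integral of a known piecewise polynomial, and the expected cost is $O(Nm)$. We have $\Rcal\le2\Lambda^2\Ecal+C\tau^{2r}$, so \eqref{eq:identity} gives $\Ecal'\le C\Ecal+Ch\tau^{2r}$. Thus $\Ecal(1)\le C/(Nm^{2r+1})$, which proves the randomized upper bound.

\emph{Lower bounds.} Take $q,\chi,\eta$ and $U_k$ from the proof of Proposition~\ref{prop:lower}, and put
\[
\psi_k(u,y)=c\,\eta^{r+1}\chi(u/\eta-k+1)\sin(y/\eta).
\]
For small $c=c(r)$, we have $\|\nabla\psi_k\|\le\eta^r/4$, and the derivatives of orders $2,\dots,r+1$ have norm at most $1/4$. With scalar variables $y_{ik}$ and coefficients $s_{ik}\in\{-1,0,1\}$, define
\[
f_i=q(u)+\frac18\|y\|^2-\sum_{k=1}^ms_{ik}\psi_k(u,y_{ik}).
\]
The supports in $u$ are disjoint, so these losses are convex and belong to $\Fcal_r$. The answer to a query depends on at most one coefficient $s_{ik}$.

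As before, the clock spends a time at least $\eta/3$ on each plateau. Also $|y_{ik}|\le\eta/4$ on $[0,1]$, so $\cos(y_{ik}/\eta)\ge1/2$. Variation of constants in $y_{ik}'=-y_{ik}/4+s_{ik}\partial_y\psi_k/N$ shows that, when $s_{ik}=\pm1$,
\[
s_{ik}\,y_{ik}(1)\ge b:=\frac{e^{-1/4}c\,c_0\,\eta^{r+1}}{6N}.
\]

Choose independent uniform signs. An algorithm of expected cost at most $Nm/2$ leaves, on average, at least $Nm/2$ signs unseen. For each of these, its error in the coordinate $y_{ik}$ is at least $b$ with conditional probability at least $1/2$. Its mean square error is thus at least $Nmb^2/4\ge c'/(Nm^{2r+1})$. Taking the largest $m$ for which this exceeds $\eps^2$ gives the second term of the randomized bound. If no such $m$ exists, that term is $O(N)$. The term $N$ follows from the linear instances of Proposition~\ref{prop:variance}, with $\sigma=\infty$.

For deterministic algorithms, replace all the $y_{ik}$ by a single scalar $y$. Run the algorithm with all $s_{ik}=0$, in which case $y(1)=0$. If it makes at most $Nm/2$ queries, set $s_{ik}=1$ whenever sample $i$ was never queried with $u\in U_k$. The answers do not change. We still have $|y|\le\eta/4$, and each modified pair $(i,k)$ contributes at least $b$ to $y(1)$. Hence $y(1)\ge Nmb/2\ge c'm^{-r}$. On one of the two instances the error is at least $c'm^{-r}/2$, which proves the deterministic bound.
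\end{proof}

\begin{remark}
For $r=1$, the last two instances belong to $\Fcal$ for every $K\ge1$, even with $\rho=\sigma=0$. Every deterministic scheme on $\Fcal$ therefore needs $\Omega(N/\eps)$ evaluations, however it orders the samples. When $K\eps\le1$ and $\rho T$ is bounded, this is attained by applying MG2 to the single function $f$.
\end{remark}

\section{Discussion}\label{sec:discussion}

When $\rho T$ is bounded and $\sigma^2\le KV^2$, Theorem~\ref{thm:main} gives the following three regimes. The order is the exponent with which the optimal error decreases in the number of evaluations.

\begin{center}
\begin{tabular}{llll}
\toprule
Number of samples & Optimal cost & Order & Scheme\\
\midrule
$N\ge K/\eps^2$ & $K/\eps^2$ & $1/2$ & SGD\\
$K\eps\le N\le K/\eps^2$ & $K^{1/3}(N/\eps)^{2/3}$ & $3/2$ & PG2\\
$N\le K\eps$ & $\sqrt{NK/\eps}$ & $2$ & MG2\\
\bottomrule
\end{tabular}
\end{center}

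In the first regime the budget is at most about one epoch, and no additional stage, memory or derivative improves on SGD by more than a constant. In the other two, a second gradient on the same sample, together with one full gradient per epoch, attains the optimum. Order two occurs only while the budget is below the stability threshold of the Euler scheme. As $\eps\to0$ with the other parameters fixed, the optimal order under Lipschitz gradients is $3/2$. Higher orders require more smoothness, as quantified by Theorem~\ref{thm:smooth}.

For convex losses, the regularized function $f+\|\cdot\|^2/(2T)$ can be minimized with $O(N+\sqrt{NK})$ evaluations per digit of accuracy \cite{AZ}. Stopping the flow at time $T$ is often regarded as a comparable regularization. Theorem~\ref{thm:main} shows that computing the stopped flow has a worst case cost that grows as a power of $1/\eps$.

The results have several limits. The randomized lower bounds use high dimension. The factor $e^{4\rho T}$ is not matched by a lower bound, and Theorem~\ref{thm:smooth} does not track the stiffness. MG2 needs $L$ and $\rho$. The estimator $Q$ is proved reliable in expectation, which does not by itself give a stopping rule for a single run. All statements are worst case bounds, and we report no numerical experiments.

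\begin{thebibliography}{99}

\bibitem{AZ} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem{AT} I.~Ayadi and G.~Turinici. Stochastic Runge-Kutta methods and adaptive SGD-G2 stochastic gradient descent. arXiv:2002.09304, 2020.

\bibitem{Daun} T.~Daun. On the randomized solution of initial value problems. \emph{J. Complexity}, 27, 2011.

\bibitem{EVVZ} A.~Eftekhari, B.~Vandereycken, G.~Vilmart and K.~C. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. \emph{BIT Numer. Math.}, 61, 2021.

\bibitem{EC} O.~Elkabetz and N.~Cohen. Continuous vs. discrete optimization of deep neural networks. \emph{NeurIPS}, 2021. arXiv:2107.06608.

\bibitem{Even} M.~Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.

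\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, second edition, 1993.

\bibitem{HM} S.~Heinrich and B.~Milla. The randomized complexity of initial value problems. \emph{J. Complexity}, 24, 2008.

\bibitem{HHH} Z.~Hu, F.~Huang and H.~Huang. Optimal underdamped Langevin MCMC method. \emph{NeurIPS}, 2021.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem{Kac} B.~Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. \emph{Numer. Math.}, 45, 1984.

\bibitem{KS} N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1906.04285.

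\bibitem{LJ} L.~Lei and M.~I. Jordan. Less than a single pass: stochastically controlled stochastic gradient. \emph{AISTATS}, 2017.

\bibitem{LTE} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NSV} R.~H. Nochetto, G.~Savar\'e and C.~Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.}, 53, 2000.

\bibitem{Rulla} J.~Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. \emph{SIAM J. Numer. Anal.}, 33, 1996.

\bibitem{SZ} J.~M. Sanz-Serna and K.~C. Zygalakis. Contractivity of Runge-Kutta methods for convex gradient systems. \emph{SIAM J. Numer. Anal.}, 58, 2020. arXiv:1909.09971.

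\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.

\bibitem{ZSC} K.~Zhou, F.~Shang and J.~Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. \emph{ICML}, 2018.

\end{thebibliography}
\end{document}
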